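\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\pim}{\pi_{\max}}

\title{Entropy and likelihood ratio of the generalized Midzuno sampling scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We bound the gap between the entropy of the generalized Midzuno scheme and the largest entropy compatible with its inclusion probabilities. When the relative sizes of the units are bounded, we compute the limit of this gap and show that the scheme is asymptotically conditional Poisson sampling followed by one explicit rejection step. The two designs are then contiguous, but they are equivalent only if the inclusion probabilities are asymptotically equal.
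\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent \citet{mid52} draws one unit with unequal probabilities and completes the sample by simple random sampling. \citet{cha18} showed that this scheme behaves like simple random sampling in large samples, and suggested studying its generalization by \citet{dt98}. The generalized scheme accommodates any inclusion probabilities, and is the complement of the elimination procedure of \citet{til96}. \citet{cg20} proved that both are conditionally negatively associated, and deduced exponential inequalities.

With unequal probabilities, the counterpart of simple random sampling is conditional Poisson sampling \citep{haj64}, which has maximum entropy. A vanishing divergence from this design is a standard sufficient condition for the usual large sample theory \citep{ber98,cbd26}, and entropies of sampling designs are compared in \citet{gra10}. We ask how far the generalized Midzuno design is from conditional Poisson sampling, as a distribution over samples. We know of no earlier result on its entropy gap or on its likelihood ratio.

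The answer involves the ratio $\kappa$ of the largest inclusion probability to the mean inclusion probability of the non-selected units. The entropy gap is at most $\frac12\log\kappa$ plus an explicit remainder, whatever the probabilities. Under two regularity assumptions, the gap converges to a constant given in closed form, and the maximum of the likelihood ratio over all samples converges to $\sqrt\kappa$. The limiting likelihood ratio is a penalty on samples that are unbalanced with respect to size.

Section \ref{sec:not} defines the designs. Section \ref{sec:ent} gives the finite sample bound, and Section \ref{sec:rej} the rejection procedure and the limit theorems. Examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:conc} is a brief discussion. All proofs are in the Supplementary Material.

\section{Notation and assumptions} \label{sec:not}

\noindent The population $U$ has $N$ units, with prescribed inclusion probabilities $0<\pi_k<1$ summing to an integer $n$. We write $q_k=1-\pi_k$, $m=N-n$, $\pim=\max_k\pi_k$ and
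\begin{equation}
d=\sum_{k\in U}\pi_kq_k,\qquad \kappa_N=\frac{\pim}{d/m}\ \geq 1 .
\end{equation}
The quantity $d/m$ is the expected average of $\pi_k$ over the non-selected units. The symbol $\pi$ without a subscript is the usual constant. A sample $s$ has size $n$, and $I_k=1(k\in s)$. The entropy of a design is $H(p)=-\sum_sp(s)\log p(s)$, and $d_{TV}$ is the total variation distance.

\subsection{Conditional Poisson sampling}

\noindent Conditional Poisson sampling (CP) is the design $p_{CP}(s)\propto\prod_{k\in s}\omega_k$, with weights $\omega_k>0$ chosen so that the inclusion probabilities are the $\pi_k$ \citep{cdl94}. Since $\log p_{CP}$ is affine in the $I_k$, any design $p$ of size $n$ with these inclusion probabilities satisfies
\begin{equation} \label{eq:kl}
H(p_{CP})-H(p)=\sum_sp(s)\log\frac{p(s)}{p_{CP}(s)}\ \geq0 .
\end{equation}
The entropy gap is therefore a Kullback--Leibler divergence.

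\subsection{Generalized Midzuno sampling}

\noindent Let $q_k(\tau)=\min\{1,q_k/(1-\tau)\}$, and define $0=\theta_0<\theta_1<\dots<\theta_n=\pim$ by $\sum_kq_k(\theta_i)=m+i$. Generalized Midzuno sampling (GM) proceeds in steps $i=n,n-1,\dots,1$. At step $i$, one of the units not yet selected is drawn, with probabilities
\begin{equation} \label{eq:r}
r_{ki}=1-\frac{q_k(\theta_{i-1})}{q_k(\theta_i)}=\frac{\{\min(\pi_k,\theta_i)-\theta_{i-1}\}_+}{1-\theta_{i-1}} .
\end{equation}
All the units with $\pi_k\geq\theta_i$ share the value $\rho_i=(\theta_i-\theta_{i-1})/(1-\theta_{i-1})$. If $\pi_k\geq(n-1)/(N-1)$ for every $k$, this is the original Midzuno scheme.

\subsection{Assumptions}

\noindent Section \ref{sec:ent} needs no asymptotic framework. In Section \ref{sec:rej}, we let $n\to\infty$ and $f_N=n/N\to f\in[0,1)$, and we call $x_k=\pi_k/f_N$ the relative size of unit $k$. We assume:
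\begin{itemize}
\item[H1:] The empirical distribution $F_N$ of the $x_k$ converges weakly to a distribution $F$ with no atom at $0$.
\item[H2:] The support of $F$ has a finite upper end $b$, with $fb<1$, and $\max_kx_k\to b$.
\end{itemize}
The inclusion probabilities may be arbitrarily small. We let $X$ be a random variable with distribution $(1-fx)\,dF(x)/(1-f)$, which is the limiting size distribution of the non-selected units. Then $\kappa_N\to\kappa=b/E(X)$.

\section{Entropy bound} \label{sec:ent}

\noindent Under Midzuno sampling, the probability of a sample is linear in the $I_k$. Under GM it is a product of $n$ affine forms. This is a direct extension of the product formula of \citet{til96} for joint inclusion probabilities.

\begin{prop} \label{prop1}
For any sample $s$,
\begin{equation}
p_{GM}(s)=\prod_{i=1}^n\{\ell_i(s)\}_+\qquad\textrm{with}\qquad \ell_i(s)=\sum_{k\in s}r_{ki}-(n-i)\rho_i .
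\end{equation}
\end{prop}

\begin{theo} \label{theo1}
For any inclusion probabilities such that $d\geq1$,
\begin{equation}
0\leq H(p_{CP})-H(p_{GM})\leq\frac12\log\kappa_N+\frac{8+\log d}{6d}.
\end{equation}
\end{theo}

\noindent The coefficient $1/2$ cannot be lowered, see Section \ref{sec:ex}. For the original Midzuno scheme under the assumptions of \citet{cha18}, we have $\kappa_N=1+O(n^{-1})$ and the gap vanishes.

Exchanging $\pi_k$ and $q_k$ turns GM into Till\'e's elimination procedure (EL), and $\kappa_N$ into $n(1-\min_k\pi_k)/d\leq n/d$. This gives the following result.

\begin{coro} \label{coro1}
If $d\geq1$, then
\begin{equation}
H(p_{CP})-H(p_{EL})\leq-\frac12\log\Big(1-\frac1n\sum_{k\in U}\pi_k^2\Big)+\frac{8+\log d}{6d}.
\end{equation}
\end{coro}

\noindent By Pinsker's inequality, $d_{TV}(p_{EL},p_{CP})\to0$ as soon as $n\to\infty$ and $\sum_k\pi_k^2=o(n)$, however unequal the probabilities are. The next section shows that this fails for GM.

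\section{Rejection procedure} \label{sec:rej}

\noindent For $0\leq\tau<\pim$, let
\begin{equation}
B(\tau)=\sum_{k:\pi_k>\tau}(I_k-\pi_k),\qquad Q(\tau)=\sum_{k:\pi_k>\tau}q_k .
\end{equation}
Thus $B(\tau)$ is the excess of large units in the sample. We measure the imbalance of $s$ by
\begin{equation}
T(s)=\int_0^{\pim}\frac{B(\tau)^2}{\tau^2Q(\tau)}\,d\tau ,
\end{equation}
a statistic of the type studied by \citet{ad52}. Algorithm \ref{algo1} uses it in a smooth version of the rejection of unbalanced samples, as in \citet{ful09}. We write $p_{RJ}$ for the resulting design.

\begin{algorithm}[t]
\begin{enumerate}
\item Select a sample $S$ by CP, with inclusion probabilities $\pi_k$.
\item Accept $S$ with probability $\exp\{-T(S)/2\}$. Otherwise, return to Step 1.
\end{enumerate}
\caption{Conditional Poisson sampling with a rejection step} \label{algo1}
\end{algorithm}

Let $\beta$ be a standard Brownian bridge, $G(x)=E\{X1(X\leq x)\}/E(X)$, and
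\begin{equation}
T_\infty=E(X)\int_0^b\frac{\beta\{G(x)\}^2}{x^2Pr(X>x)}\,dx,\qquad L_\infty=\sqrt\kappa\,e^{-T_\infty/2}.
\end{equation}

\begin{theo} \label{theo2}
Suppose that (H1) and (H2) hold, and let $L(s)=p_{GM}(s)/p_{CP}(s)$. Then
\begin{eqnarray}
d_{TV}(p_{GM},p_{RJ})&\longrightarrow&0, \label{t2a}\\
\max_sL(s)&\longrightarrow&\sqrt\kappa, \label{t2b}\\
L(S)&\longrightarrow_{\mathcal L}&L_\infty\quad\textrm{under CP}, \label{t2c}
\end{eqnarray}
and the acceptance rate of Algorithm \ref{algo1} tends to $\kappa^{-1/2}$.
\end{theo}

\noindent Equation (\ref{t2b}) implies that
\begin{equation}
E_{GM}\{\Lambda(S)\}\leq\{\sqrt\kappa+o(1)\}\,E_{CP}\{\Lambda(S)\}
\end{equation}
for every function $\Lambda\geq0$, with a term $o(1)$ that does not depend on $\Lambda$. Any bound on a mean square error or a tail probability under CP therefore holds under GM up to this factor, for any estimator and any variable of interest. Since $L_\infty>0$, the two designs are also mutually contiguous \citep[Lemma 6.4]{vdv98}. In particular, they have the same consistent estimators.

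\begin{theo} \label{theo3}
Suppose that (H1) and (H2) hold. Then $d_{TV}(p_{GM},p_{CP})\to\frac12E|L_\infty-1|$, and
\begin{equation} \label{t3}
H(p_{CP})-H(p_{GM})\longrightarrow D=\frac12\Big\{1+\log\kappa-\int_0^bE(X^{-1}\mid X>v)\,dv\Big\}.
\end{equation}
Both limits are zero if $F$ is a point mass, and both are positive otherwise.
\end{theo}

\section{Examples} \label{sec:ex}

\noindent Suppose first that $X$ takes two values. Then $T_\infty=(\kappa-1)Z^2$ with $Z$ standard normal, and
\begin{equation}
D=\tfrac12(\log\kappa-1+\kappa^{-1}).
\end{equation}
Every $\kappa>1$ can occur, so the leading term in Theorem \ref{theo1} is attained up to an additive constant $1/2$. The limiting total variation distance is that between $\mathcal N(0,1)$ and $\mathcal N(0,1/\kappa)$, which is $0.17$ for $\kappa=2$.

Table \ref{tab} gives further values, computed from (\ref{t3}). With uniform sizes, GM loses $0.024$ out of an entropy that tends to infinity. Yet Algorithm \ref{algo1} rejects $29\%$ of the CP samples in order to reproduce it.

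\begin{table}[h]
\centering
\caption{Limiting entropy gap $D$, bound of Theorem \ref{theo1}, and acceptance rate} \label{tab}
\begin{tabular}{|l|c|l|c|c|} \hline
Distribution of $X$ & $\kappa$ & $D$ & $\frac12\log\kappa$ & $\kappa^{-1/2}$\\ \hline
Density $\propto x$ on $(0,b)$ & $3/2$ & $\{1+\log(3/8)\}/2=0.010$ & 0.203 & 0.82\\
Uniform on $(0,b)$ & 2 & $(1+\log2-\pi^2/6)/2=0.024$ & 0.347 & 0.71\\
Density $\propto b-x$ on $(0,b)$ & 3 & $(\log3-1)/2=0.049$ & 0.549 & 0.58\\
Two values & 2 & $(\log2-1/2)/2=0.097$ & 0.347 & 0.71\\
Two values & 5 & $(\log5-4/5)/2=0.405$ & 0.805 & 0.45\\ \hline
\end{tabular}
\end{table}

\section{Conclusion} \label{sec:conc}

\noindent The equivalence between Midzuno sampling and the most random design does not extend to unequal relative sizes. The generalized scheme gives up a bounded amount of entropy in exchange for a better balance on size. It does so even when the sampling fraction vanishes, whereas the elimination procedure then becomes indistinguishable from CP.

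Theorem \ref{theo1} covers unbounded relative sizes, but Theorems \ref{theo2} and \ref{theo3} do not. It remains to determine for which tails of $F$ the two designs stay contiguous.

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition \ref{prop1}}

\noindent Let $w_{ki}=q_k(\theta_i)-q_k(\theta_{i-1})=q_k(\theta_i)r_{ki}$, so that $\sum_kw_{ki}=1$. If $q_k(\theta_i)<1$ then $r_{ki}=\rho_i$, and hence
\[
\sum_kr_{ki}=1+\rho_i\sum_k\{1-q_k(\theta_i)\}=1+(n-i)\rho_i .
\]
The $n-i$ units drawn before step $i$ have $\pi_k>\theta_i$, so each has $r_{ki}=\rho_i$. The $r_{ki}$ of the remaining units therefore sum to one, and unit $k$ is drawn at step $i$ with unconditional probability $w_{ki}$.

If the units drawn before step $i$ all belong to $s$, then the next one belongs to $s$ with probability $\ell_i(s)$, whichever they are. We multiply these probabilities for $i=n,\dots,1$. If one of them is zero, both sides of the formula vanish. \qed

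\section{Proof of Theorem \ref{theo1}}

\noindent Let $J_i=(\theta_{i-1},\theta_i]$ and $a_{ki}=\min(\pi_k,\theta_i)$. For $i\geq2$, let $\xi_i=\log(\theta_i/\theta_{i-1})$. If $\pi_k>\theta_{i-1}$, then $w_{ki}=\int_{\theta_{i-1}}^{a_{ki}}q_k(1-\tau)^{-2}d\tau$, and otherwise $w_{ki}=0$. Hence
\begin{equation} \label{eq:one}
\int_{J_i}\frac{Q(\tau)}{(1-\tau)^2}\,d\tau=1 .
\end{equation}
Also $m+i\leq m/(1-\theta_i)$, so $\theta_i\geq i/(m+i)$. The entropy of the Poisson design $p_{PO}(s)=\prod_k\pi_k^{I_k}q_k^{1-I_k}$ is
\begin{equation} \label{eq:hpo}
H_0=-\sum_k(\pi_k\log\pi_k+q_k\log q_k)=-\sum_k\int_0^{\pi_k}\frac{q_k\log\tau}{(1-\tau)^2}\,d\tau .
\end{equation}

\paragraph{Lower bound for GM.} Let $k_i$ be the unit drawn at step $i$, so that $\ell_i(S)=\sum_{j\leq i}r_{k_ji}$. Given $k_n,\dots,k_i$, a remaining unit $l$ with $r_{li}>0$ is drawn later with probability $1-\prod_{j<i}(1-\rho_j)=\theta_{i-1}$. Therefore
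\begin{equation} \label{eq:cond}
E\{\ell_i(S)\mid k_n,\dots,k_i\}=r_{k_ii}+\theta_{i-1}(1-r_{k_ii})=a_{k_ii}.
\end{equation}
Proposition \ref{prop1} and Jensen's inequality give $H(p_{GM})\geq-\sum_{i,k}w_{ki}\log a_{ki}$. With (\ref{eq:hpo}),
\[
H_0-H(p_{GM})\leq\sum_i\sum_{k:\pi_k>\theta_{i-1}}\int_{\theta_{i-1}}^{a_{ki}}\log\Big(\frac{a_{ki}}\tau\Big)\frac{q_k}{(1-\tau)^2}\,d\tau .
\]
The average of $\log(a/\tau)$ over $[ae^{-x},a]$ is the increasing function $\varphi(x)=1-x/(e^x-1)$, with $\varphi(\infty)=1$. In each integral, the logarithm decreases and the weight increases. Chebyshev's integral inequality then gives
\begin{equation} \label{eq:phi}
H_0-H(p_{GM})\leq1+\sum_{i=2}^n\varphi(\xi_i).
\end{equation}

Write $\varphi(x)=x/2-\chi(x)$, with $\chi(x)=(x/2)\coth(x/2)-1$. The function $\chi$ is convex, and $0\leq\chi'(x)\leq\min(x/6,1/2)$ for $x\geq0$. Let $y_i=\log\{i/(i-1)\}$. Since $\varphi(y_i)=1-(i-1)y_i$,
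\begin{equation} \label{eq:stir}
1+\sum_{i=2}^n\varphi(y_i)=\log\frac{n!\,e^n}{n^n}\leq\frac12\log(2\pi n)+\frac1{12n}.
\end{equation}
Let $z_i=\log(m\theta_i/i)\geq-\log(1+i/m)$, so that $\xi_i=y_i+z_i-z_{i-1}$. Put $u_1=1/2$, $u_i=\chi'(y_i)$ for $2\leq i\leq n$, and $u_{n+1}=0$. This sequence is non-increasing, and $u_i\leq1/\{6(i-1)\}$ for $i\geq2$. By concavity of $\varphi$ and two summations by parts,
\begin{align*}
\sum_{i=2}^n\{\varphi(\xi_i)-\varphi(y_i)\}&\leq\sum_{i=2}^n(\tfrac12-u_i)(z_i-z_{i-1})=\frac{z_n}2-\sum_{i=1}^n(u_i-u_{i+1})z_i\\
&\leq\frac{z_n}2+\sum_{i=1}^nu_i\log\frac{m+i}{m+i-1}\\
&\leq\frac{z_n}2+\frac1{2m}+\sum_{j\geq1}\frac1{6j(m+j)}.
\end{align*}
The last series is at most $(1+\log m)/(6m)$. Consequently,
\begin{equation} \label{eq:low}
H_0-H(p_{GM})\leq\frac12\log(2\pi m\pim)+\frac1{12n}+\frac{4+\log m}{6m}.
\end{equation}

\paragraph{Upper bound for CP.} Let $P_n$ be the probability that the Poisson sample has size $n$. The divergence of $p_{CP}$ from $p_{PO}/P_n$ is non-negative, so $H(p_{CP})\leq H_0+\log P_n$. By Fourier inversion, $P_n\leq\pi^{-1}\int_0^\pi e^{-2d\sin^2(t/2)}dt$. We substitute $v=\sin(t/2)$. Since $\arcsin v\leq v+(\pi/2-1)v^3$ on $[0,1]$ and $e^{-2dv^2}$ is decreasing, an integration by parts yields
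\begin{equation} \label{eq:up}
P_n\leq\frac2\pi\int_0^\infty e^{-2dv^2}\{1+3(\pi/2-1)v^2\}\,dv\leq\frac{1+0.43/d}{\sqrt{2\pi d}} .
\end{equation}
The theorem follows from (\ref{eq:low}) and (\ref{eq:up}), because $1\leq d\leq\min(n,m)$ and $(4+\log x)/x$ decreases on $[1,\infty)$. \qed

\section{Proof of Theorem \ref{theo2}}

\subsection{Preliminary results}

\noindent Throughout, $N$ is large. The letters $c,C$ denote positive constants depending only on $F$ and $f$, and $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$. Under (H1)--(H2) we have $q_k\geq c$, $\pim\asymp f_N$, $d\asymp n$ and $m\asymp N$. We use three known facts, valid as $d\to\infty$.
\begin{itemize}
\item[R1:] Under CP, the joint inclusion probabilities satisfy $\pi_{kl}=\pi_k\pi_l\{1-q_kq_l/d+o(1/d)\}$, uniformly in $k\neq l$ (\citealp[Theorem 5.2]{haj64}; \citealp[Theorem 1]{blr12}).
\item[R2:] $P_n\sim(2\pi d)^{-1/2}$ \citep[Lemma 1]{blr12}.
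\item[R3:] If the numbers $t_k$ are uniformly bounded and $\sigma^2=\min_a\sum_k\pi_kq_k(t_k-a)^2\to\infty$, then $\sigma^{-1}\sum_kt_k(I_k-\pi_k)\to_{\mathcal L}\mathcal N(0,1)$ under CP \citep[Theorem 7.1]{haj64}.
\end{itemize}
By R1, the $I_k$ are negatively correlated under CP. By R1 and the Sen--Yates--Grundy formula, $V_{CP}(\sum_kt_kI_k)=\{1+o(1)\}\sigma^2$.

Let $\Delta_i=\theta_i-\theta_{i-1}$, $U_i=\{k:\pi_k\in J_i\}$ and $W_i=\sum_{k\in U_i}w_{ki}$, so that $W_i\leq\min(1,C|U_i|\Delta_i)$. Let $\mu_i=\sum_k\pi_kr_{ki}-(n-i)\rho_i$. By (\ref{eq:cond}), $\mu_i=\sum_kw_{ki}a_{ki}$, and therefore
\begin{equation} \label{eq:mu}
\theta_i-W_i\Delta_i\leq\mu_i\leq\theta_i .
\end{equation}
For $0<\epsilon<b/4$, we call step $i$ \emph{low} if $\theta_{i-1}\leq\epsilon f_N$, \emph{high} if $\theta_{i-1}>(b-\epsilon)f_N$, and \emph{central} otherwise. We put $\eta(\epsilon)=\epsilon+F([0,2\epsilon])$, which tends to $0$ with $\epsilon$.

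\begin{lem} \label{lem1}
(a) We have $c/N\leq\Delta_i=o(f_N)$ uniformly in $i$, and $\Delta_i\leq C/N$ if $\theta_{i-1}\leq bf_N/2$. If step $i$ is not high, then $\Delta_i\leq C_\epsilon/N$ and, for $\tau\in J_i$,
\begin{equation} \label{eq:rho}
\big|Q(\tau)\rho_i^2/\Delta_i-1\big|\leq C_\epsilon(1+|U_i|)/N .
\end{equation}
(b) For fixed $i\geq1$, we have $W_i\to0$, $m\theta_i\to i$ and $m\mu_i\to i$.\\
(c) For $i\geq2$, we have $\xi_i\leq C(1/i+\Delta_i/f_N)$. Moreover $\sum_{i>j}\xi_i^2\leq C/j+o(1)$ for fixed $j\geq1$, and $\sum_{i\geq2}\xi_i(W_i+\Delta_i)\to0$.
\end{lem}

\begin{proof}
(a) The lower bound follows from (\ref{eq:one}) and $Q\leq N$. By (H1)--(H2), $Q\{(b-\epsilon/2)f_N\}\geq c_\epsilon N$. If step $i$ is not high, (\ref{eq:one}) then gives $c_\epsilon N\min(\Delta_i,\epsilon f_N/2)\leq1$, and so $\Delta_i\leq C_\epsilon/N$. A fixed choice of $\epsilon$ covers the case $\theta_{i-1}\leq bf_N/2$. The high steps have total length at most $\{\epsilon+o(1)\}f_N$, whence $\max_i\Delta_i=o(f_N)$. Finally, (\ref{eq:one}) shows that $(1-\theta_{i-1})(1-\theta_i)/\Delta_i$ lies between $Q(\theta_i)$ and $Q(\theta_{i-1})$, which differ by at most $|U_i|$. This gives (\ref{eq:rho}).

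(b) We have $\theta_i\leq Ci/N=o(f_N)$. By (H1), only $o(N)$ units have $\pi_k\leq\theta_i$. Hence $W_i\to0$, and $Q/m\to1$ uniformly on $[0,\theta_i]$. We conclude by (\ref{eq:one}) and (\ref{eq:mu}).

(c) We use $\xi_i\leq\Delta_i/\theta_{i-1}$ and $\theta_{i-1}\geq(i-1)/N$, and distinguish whether $\theta_{i-1}\leq bf_N/2$ or not. This gives the first bound. The second follows since $\sum_i\Delta_i^2=o(f_N^2)$. By the Cauchy--Schwarz inequality, $\sum\xi_i\Delta_i\to0$. In $\sum\xi_iW_i$, the low steps contribute at most $C\sum_{\rm low}|U_i|/N$ and the high steps at most $\sum_{\rm high}\xi_i$. Together this is at most $C\eta(\epsilon)+o(1)$. The central steps have $\xi_i\leq C_\epsilon/n$ and $\sum W_i\leq C_\epsilon$.
\end{proof}

\noindent In particular, $\theta_i\leq C\theta_{i-1}$ and $c/N\leq\Delta_i\leq\theta_i\xi_i$ for $i\geq2$, and $\mu_i\geq c\theta_i$ for all $i$.

\begin{lem} \label{lem2}
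Let $g(\tau)=\log\{\tau/(1-\tau)\}-\tau/d$ and $\delta_i=\ell_i(s)/\mu_i-1$. Uniformly over the samples for which all the $\delta_i$ exceed $-1$,
\begin{equation} \label{eq:star}
\log L(s)=\frac12\log\kappa+\sum_{i=1}^n\log(1+\delta_i)-\sum_k(I_k-\pi_k)g(\pi_k)+o(1).
\end{equation}
For the other samples, $L(s)=0$.
\end{lem}

\begin{proof}
Under CP, $\omega_k/\omega_l=(\pi_k-\pi_{kl})/(\pi_l-\pi_{kl})$. By R1, $\log\omega_k-\log\omega_l=g(\pi_k)-g(\pi_l)+o(1/d)$ uniformly. As $n/d$ is bounded, there is a constant $A_N$ such that, uniformly in $s$,
\[
p_{PO}(s)=A_N\,p_{CP}(s)\,e^{\zeta(s)+o(1)},\qquad\zeta(s)=d^{-1}\sum_k(I_k-\pi_k)\pi_k .
\]
The variable $\zeta$ is bounded, with mean $0$ and variance $O(1/n)$ under CP. Summing over $s$ gives $A_N\sim P_n$. By R2,
\begin{equation} \label{eq:cp}
\log p_{CP}(s)=-H_0+\frac12\log(2\pi d)+\sum_k(I_k-\pi_k)g(\pi_k)+o(1).
\end{equation}

In view of Proposition \ref{prop1}, it remains to show that $H_0+\sum_i\log\mu_i=\frac12\log(2\pi m\pim)+o(1)$. By (\ref{eq:one}) and (\ref{eq:hpo}), the left side equals $\sum_ih_i$, where
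\[
h_i=\int_{J_i}\log\Big(\frac{\mu_i}\tau\Big)\frac{Q(\tau)}{(1-\tau)^2}\,d\tau .
\]
Lemma \ref{lem1}(b) and its proof give $h_1\to1$. For $i\geq2$, (\ref{eq:mu}) gives $0\leq\log(\theta_i/\mu_i)\leq W_i\xi_i$. The probability density $Q(\tau)(1-\tau)^{-2}$ on $J_i$ is within $W_i+C\Delta_i$ of the uniform density in total variation. Thus $|h_i-\varphi(\xi_i)|\leq C\xi_i(W_i+\Delta_i)$, and by Lemma \ref{lem1}(c),
\[
\sum_ih_i=1+\frac12\log\frac{\pim}{\theta_1}-\sum_{i\geq2}\chi(\xi_i)+o(1).
\]
Now $m\theta_1\to1$, $\xi_i\to y_i$ for fixed $i$, and $0\leq\chi(x)\leq x^2/12$. By Lemma \ref{lem1}(c), the last sum tends to $\sum_{i\geq2}\chi(y_i)$. This equals $1-\frac12\log(2\pi)$, by the identity in (\ref{eq:stir}) and Stirling's formula.
\end{proof}

\noindent Since $B$ vanishes near $0$, equation (\ref{eq:r}) gives the identities
\begin{equation} \label{eq:id}
\delta_i=\frac{\int_{J_i}B(\tau)\,d\tau}{\mu_i(1-\theta_{i-1})},\qquad\sum_k(I_k-\pi_k)g(\pi_k)=\int_0^{\pim}B(\tau)g'(\tau)\,d\tau .
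\end{equation}
The second one also holds for any continuous piecewise linear function in place of $g$.

\subsection{Uniform upper bound} \label{ss:sup}

\noindent We prove that $\limsup\max_sL(s)\leq\sqrt\kappa$. Fix $j\geq2$ and a sample with $L(s)>0$. Let $\tilde g$ be equal to $g(\theta_j)$ on $[0,\theta_j]$, and to the linear interpolation of $g$ between $\theta_j,\dots,\theta_n$.

\paragraph{Steps $i>j$.} Let $\alpha_i$ be the slope of $\tilde g$ on $J_i$, multiplied by $\mu_i(1-\theta_{i-1})$. The slope is $g'(\tau)=1/\{\tau(1-\tau)\}-1/d$ for some $\tau\in J_i$. Hence $c\leq\alpha_i\leq C$ and $|\alpha_i-1|\leq C\xi_i$. We apply the inequality $\log(1+\delta)\leq\alpha\delta+\alpha-1-\log\alpha$. By (\ref{eq:id}) and Lemma \ref{lem1}(c),
\begin{equation} \label{eq:early}
\sum_{i>j}\log(1+\delta_i)\leq\sum_k(I_k-\pi_k)\tilde g(\pi_k)+C/j+o(1).
\end{equation}

\paragraph{Steps $i\leq j$.} We have
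\[
\ell_i(s)=i\rho_i\Big\{1-\sum_{k\in s}\frac{1-r_{ki}/\rho_i}i\Big\}\leq i\rho_i\prod_{k\in s}\Big\{1-\frac{1-r_{ki}/\rho_i}i\Big\},
\]
and $i\rho_i/\mu_i\to1$. Multiply these inequalities over $i\leq j$. A unit with $\pi_k>\theta_j$ contributes the factor $1$. For a unit with $\pi_k=\theta_{l-1}+u\Delta_l$, where $l\leq j$ and $0<u\leq1$, the factors telescope to $(l-1+u)/j$. By Lemma \ref{lem1}(b), this is $\exp\{(g-\tilde g)(\pi_k)+o(1)\}$, uniformly in $u$. Such units can only be drawn in the last $j$ steps, so $s$ contains at most $j$ of them. As $g\leq\tilde g$ on $(0,\theta_j]$,
\begin{equation} \label{eq:late}
\sum_{i\leq j}\log(1+\delta_i)\leq\sum_{k:\pi_k\leq\theta_j}(I_k-\pi_k)(g-\tilde g)(\pi_k)+o(1).
\end{equation}

\paragraph{Combination.} By (\ref{eq:star}), (\ref{eq:early}) and (\ref{eq:late}),
\[
\log L(s)\leq\frac12\log\kappa+\sum_{i>j}\sum_{k\in U_i}(I_k-\pi_k)(\tilde g-g)(\pi_k)+C/j+o(1).
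\]
On $J_i$ we have $-C/\theta_i^2\leq g''\leq C$, and $\pi_k-\theta_{i-1}\leq w_{ki}$ for $k\in U_i$. Therefore
\[
-C\Delta_iw_{ki}/\theta_i^2\leq(\tilde g-g)(\pi_k)\leq C\Delta_iw_{ki}.
\]
Since $-\theta_i\leq I_k-\pi_k\leq1$, each term of the double sum is at most $C\xi_iw_{ki}$. The sum is thus at most $C\sum_i\xi_iW_i=o(1)$. All these bounds are uniform in $s$, and $j$ is arbitrary.

\subsection{Expansion of the likelihood ratio} \label{ss:exp}

\noindent We prove that, under CP,
\begin{equation} \label{eq:exp}
L(S)-\sqrt\kappa\,e^{-T(S)/2}\longrightarrow_{Pr}0 .
\end{equation}
By negative correlation and the fixed sample size, $v(\tau)=E\{B(\tau)^2\}$ satisfies
\begin{equation} \label{eq:v}
v(\tau)\leq\sum_{k:\pi_k>\tau}\pi_k\leq Cf_NQ(\tau),\qquad v(\tau)\leq\sum_{k:\pi_k\leq\tau}\pi_k\leq N\tau F_N(\tau/f_N).
\end{equation}
Let $\psi(\delta)=\delta-\log(1+\delta)$. By (\ref{eq:id}), equation (\ref{eq:star}) reads
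\[
\log L=\frac12\log\kappa-\sum_i\psi(\delta_i)+R+o(1),\qquad R=\int_0^{\pim}B(\tau)e(\tau)\,d\tau,
\]
where $e(\tau)=1/\{\mu_i(1-\theta_{i-1})\}-g'(\tau)$ on $J_i$.

\paragraph{The term $R$.} We have $|e(\tau)|\leq C/\tau$ on $J_1$, and $|e|\leq C\xi_i/\theta_i$ on $J_i$ for $i\geq2$. Also $E|R|\leq\sum_i\int_{J_i}|e|\sqrt v$. If $\theta_{i-1}\leq bf_N/2$, then $\theta_i\asymp i/N$, and the second bound in (\ref{eq:v}) gives
\[
\int_{J_i}|e|\sqrt v\leq Ci^{-3/2}F_N(Ci/n)^{1/2}.
\]
These terms sum to $o(1)$ by (H1) and dominated convergence. For the other steps, $|e|\leq C\Delta_i/f_N^2$, and $\int_{J_i}v\leq Cf_N$ by (\ref{eq:v}) and (\ref{eq:one}). By the Cauchy--Schwarz inequality, they contribute at most $C\sum_i(\Delta_i/f_N)^{3/2}=o(1)$. Hence $E|R|\to0$.

\paragraph{Low and high steps.} Let $T_i=\int_{J_i}B^2/(\tau^2Q)\,d\tau$, so that $T=\sum_iT_i$. By (\ref{eq:id}), $E(\delta_i^2)\leq C\Delta_i\theta_i^{-2}\int_{J_i}v$. For a high step, the first bound in (\ref{eq:v}) gives $E(\delta_i^2+T_i)\leq C\Delta_i/f_N$. The low steps have $\Delta_i\leq C/N$ and $Q\geq cN$, so
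\[
\sum_{\rm low}E(\delta_i^2+T_i)\leq\frac CN\int_0^{2\epsilon f_N}\sum_{k:\pi_k\leq\tau}\frac{\pi_k}{\tau^2}\,d\tau\leq CF_N(2\epsilon).
\]
Altogether,
\begin{equation} \label{eq:edge}
\sum_{\rm low,\ high}E(\delta_i^2+T_i)\leq C\eta(\epsilon)+o(1).
\end{equation}

\paragraph{Central steps.} Here $E(T_i)\leq C_\epsilon/n$, and $|\mu_i/\tau-1|\leq C_\epsilon/n$ on $J_i$. With $\bar B_i$ the average of $B$ over $J_i$,
\[
\delta_i^2=\frac{\rho_i^2}{\Delta_i\mu_i^2}\Big\{\int_{J_i}B^2-\int_{J_i}(B-\bar B_i)^2\Big\}.
\]
The second integral is at most $\int_{J_i}\{B-B(\theta_i)\}^2$, whose expectation is at most $\Delta_i\sum_{k\in U_i}\pi_k$. Using (\ref{eq:rho}), we get
\[
\sum_{\rm central}E|\delta_i^2-T_i|\leq\frac{C_\epsilon}n\sum_i\Big(\frac1n+\frac{|U_i|}N\Big)\longrightarrow0 .
\]
Next, sort the units by $\pi_k$ and cut the list into at most $K$ blocks, each of total probability at most $n/K+1$. The partial sums of $I_k-\pi_k$ at the ends of the blocks have variance at most $n$. By monotonicity, $\sup|B|\leq n/K+1+O_p(\sqrt n)$ for every fixed $K$, so $\sup|B|=o_p(n)$. Therefore $\max_{\rm central}|\delta_i|\leq C_\epsilon\sup|B|/n=o_p(1)$, and
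\[
\sum_{\rm central}\psi(\delta_i)=\frac12\sum_{\rm central}T_i+o_p(1).
\]
We now use (\ref{eq:edge}) and the bound $0\leq\psi(\delta)\leq\delta^2$ for $|\delta|\leq1/2$, and let $\epsilon\to0$. This shows that all the $\delta_i$ exceed $-1$ with probability tending to one, and that $\sum_i\psi(\delta_i)=T/2+o_p(1)$. Equation (\ref{eq:exp}) follows.

\subsection{End of the proof} \label{ss:end}

\noindent Let $B_N(x)=B(f_Nx)/\sqrt d$. The distribution with mass $\pi_kq_k/d$ at $x_k$ converges weakly to $G$. By R3, the variance formula stated after it and the Cram\'er--Wold device, the finite-dimensional distributions of $B_N$ at continuity points of $F$ converge to those of $\beta\circ G$. The second moments converge as well. We have
\[
T=\int_0^{\pim/f_N}\frac{B_N(x)^2}{x^2}\,\frac d{f_NQ(f_Nx)}\,dx .
\]
On $[\epsilon,b-\epsilon]$, the last fraction converges boundedly and almost everywhere to $E(X)/Pr(X>x)$. Replacing $B_N$ by a step function on a grid of continuity points with mesh $u$ causes an expected squared $L^2$ error of at most $un/d$, by negative correlation. The error for $\beta\circ G$ is at most $u$. Outside this interval, (\ref{eq:edge}) controls $T$, and the integrability of $G(1-G)/\{x^2Pr(X>x)\}$ on $(0,b)$ controls $T_\infty$. Hence $T\to_{\mathcal L}T_\infty$, jointly with $B_N(x)$ at any continuity point $x$. With (\ref{eq:exp}), this proves (\ref{t2c}).

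As the squared norm of a centred Gaussian element of $L^2(0,b)$, the variable $T_\infty$ has the form $\sum_j\lambda_jZ_j^2$, with independent standard normal $Z_j$ and summable $\lambda_j\geq0$. So $Pr(T_\infty<u)>0$ for every $u>0$, and $\liminf\max_sL(s)\geq\sqrt\kappa$. With Section \ref{ss:sup}, this proves (\ref{t2b}).

Both terms in (\ref{eq:exp}) are bounded, so the convergence holds in $L^1$. Since $E_{CP}(L)=1$, the acceptance rate $E_{CP}(e^{-T/2})$ tends to $\kappa^{-1/2}$. Finally $p_{RJ}/p_{CP}=e^{-T/2}/E_{CP}(e^{-T/2})$, which gives (\ref{t2a}). \qed

\section{Proof of Theorem \ref{theo3}}

\noindent By Theorem \ref{theo2} and bounded convergence, $E(L_\infty)=1$ and $d_{TV}(p_{GM},p_{CP})=\frac12E_{CP}|L-1|\to\frac12E|L_\infty-1|$. Likewise, by (\ref{eq:kl}),
\begin{equation} \label{eq:llog}
H(p_{CP})-H(p_{GM})\longrightarrow E(L_\infty\log L_\infty)=\frac12\log\kappa-\frac12E(L_\infty T_\infty).
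\end{equation}
Each limit is zero if and only if $L_\infty$ is constant, that is, if and only if $T_\infty=0$ almost surely. Since $G<1$ on $(0,b)$, this means that $G=0$ on $(0,b)$, or equivalently that $F$ is a point mass.

It remains to compute $E(L_\infty T_\infty)$. Let $x\in(0,b)$ be a continuity point of $F$, and let $i$ be such that $f_Nx\in J_i$. Then $E_{CP}\{B(\theta_i)-B(f_Nx)\}^2=o(n)$. By Section \ref{ss:end}, $B(\theta_i)^2/d$ converges in distribution and its mean converges to that of the limit, so it is uniformly integrable. As $L$ is bounded,
\begin{equation} \label{eq:tilt}
E\big[L_\infty\beta\{G(x)\}^2\big]=\lim d^{-1}V_{GM}\{B(\theta_i)\}.
\end{equation}

Write $Q_i=Q(\theta_i)$. Just before step $i$, exactly $M=Q_i/(1-\theta_i)$ units with $\pi_k>\theta_i$ are still unselected. Each of them remains so with probability $\prod_{j\leq i}(1-\rho_j)=1-\theta_i$, and each pair with probability $\prod_{j\leq i}(1-2\rho_j)$. The number of those that are never selected is $Q_i-B(\theta_i)$. Its first two factorial moments give
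\[
V_{GM}\{B(\theta_i)\}=Q_i\theta_i-Q_i(Q_i-1+\theta_i)\Big[1-\prod_{j\leq i}\Big\{1-\frac{\rho_j^2}{(1-\rho_j)^2}\Big\}\Big].
\]
By Lemma \ref{lem1}(a), $\sum_{j\leq i}\rho_j^2=\int_0^{\theta_i}d\tau/Q(\tau)+O(N^{-2})$, and this integral is of order $n/N^2$. The square bracket is therefore asymptotically equivalent to the integral. With $\bar F(x)=Pr(X>x)$, the limit in (\ref{eq:tilt}) equals
\[
\frac{\bar F(x)}{E(X)}\int_0^x\Big\{1-\frac{\bar F(x)}{\bar F(v)}\Big\}\,dv .
\]
By Tonelli's theorem,
\[
E(L_\infty T_\infty)=\int_0^b\int_v^b\frac{Pr(X\leq x\mid X>v)}{x^2}\,dx\,dv=\int_0^bE(X^{-1}\mid X>v)\,dv-1 .
\]
Substituting in (\ref{eq:llog}) gives (\ref{t3}). \qed

\end{document}
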